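\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\revset}{\mathcal{R}}
\newcommand{\papset}{\mathcal{P}}

\title{A Short Proof that Random Reviewer Splitting is Near-Optimal\\ for Low-Rank Similarities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A conference that reviews papers in two phases, or under two experimental conditions, has to divide its reviewers in two. Jecmen, Zhang, Liu, Fang, Conitzer, and Shah proved that a uniformly random division is nearly optimal when the similarity matrix has low rank. Their proof factors the matrix, builds nested grids, and solves a recurrence for the grid sizes in three cases. In this paper, we ask how much of this is needed, and make two contributions. First, we give a one-page proof that uses none of these steps. It repeatedly merges the two closest groups of papers, the smaller into the larger, and applies the Cauchy--Schwarz inequality once. The resulting bound is stronger than the original: with $n$ papers and rank at most $k$, where $k\ge2$, the loss in mean similarity is at most $18(\log n)^{3/2}n^{-1/k}$ with probability at least $1-1/n$. Second, we show that the same merging procedure, run in different coordinates, gives $\widetilde O(n^{-\min\{1/2,\,2/k\}})$. This matches the known lower bounds up to logarithmic factors.
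\end{abstract}

\section{Introduction} \label{sec:intro}
Large conferences match reviewers to papers by maximizing a sum of similarity scores, each of which estimates how well one reviewer suits one paper. The task is harder when some papers will get a second set of reviews, either in a later phase or as part of an experiment. Reviewers must then be reserved for this second \emph{stage}, often before anyone knows which papers it will contain.

Jecmen et al.~\cite{jecmen} study \emph{random split}, the strategy of reserving a uniformly random set of reviewers. They compare it with an oracle that sees the second-stage papers in advance and divides the reviewers optimally. Their Theorem~3, which is the subject of this paper, says that the gap vanishes as the conference grows, for every similarity matrix of constant rank. We have two reasons to revisit it.

{\bf Motivation 1: A simpler explanation.} The intuition behind the theorem is brief. Low rank forces many papers to resemble each other, so a reviewer who lands in the wrong stage can usually find a good substitute paper there. The existing proof is much longer than this intuition. Most of its work goes into choosing and analyzing a sequence of distances at which to look for substitutes.

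{\bf Motivation 2: The correct rate.} For $n$ papers and rank $k\ge3$, the upper bound in~\cite{jecmen} is $n^{-1/k+o(1)}$, while the lower bounds there have order $n^{-1/2}$ and $n^{-2/k}$. A polynomial gap separates them.

{\bf Problem outline.} Random split puts some reviewers in a different stage than the oracle does, with equally many displaced in each direction. We can repair the oracle's assignment by pairing oppositely displaced reviewers and letting each pair trade places. The problem is to find a pairing in which the traded papers are, on average, nearly alike.

{\bf Contributions.} We present two results.

First, we find such a pairing with a greedy procedure that has no parameters (Section~\ref{sec:approach}). This proves the theorem of Jecmen et al.\ for every rank, with absolute constants and without its factor $n^{1/\log\log n}$ (Theorem~\ref{thm:main}). The entire proof is in Appendix~\ref{apdx:main}, and the only result it cites is Hoeffding's inequality.

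Second, we use the same procedure to close the gap between the upper and lower bounds, up to logarithmic factors (Theorem~\ref{thm:sharp}). This extension plays no part in the first result.

\section{Related Work} \label{sec:relwork}
The closest work is the original proof~\cite{jecmen}, and we know of no other published proof of the theorem. We keep two of its ideas: each reviewer is located at the paper that the oracle gives them, and Hoeffding's inequality controls the imbalance between reviewers and papers in a region.

As Jecmen et al.\ observe, the problem resembles that of bounding the Wasserstein distance between a distribution and a sample from it. The exponents in Theorem~\ref{thm:main} are classical in that setting. The two simplest methods we know there could also be adapted to reviewer splitting:
\begin{itemize}
\item {\bf Dyadic partitions:} One builds nested partitions into cells of prescribed diameters, sums the imbalances at each level, and chooses the depth to balance two errors~\cite{dudley,akt,weedbach}. See~\cite[Section~2.2]{chewi} for a streamlined account.
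\item {\bf Fourier analysis:} Bobkov and Ledoux~\cite{bobkovledoux} combine Kantorovich duality, Fourier series, and heat-kernel smoothing, and then optimize the smoothing time. Their Corollary~5 treats random subsets of a fixed set of points in a cube.
\end{itemize}
These methods give better logarithmic factors than ours. The theorem of~\cite{jecmen} allows any power of $\log n$, and we use that room to shorten the argument. Our merges also form a hierarchy, but we never bound the diameter of a group or choose a scale.

Each ingredient of our procedure is known. Bounding closest-pair distances by a packing argument is standard in the analysis of greedy matching~\cite{avis}. Merging the smaller set into the larger is the union-by-size rule for disjoint sets~\cite{ahu}. Passing unmatched points toward the root is the usual way to match on a tree (e.g.,~\cite{csaba}). We have not seen them combined to bound the cost of a random matching. Ottolini and Steinerberger~\cite{ottolini} analyze a different greedy rule, which directly pairs the closest points of opposite colors; their bounds for random points take the Wasserstein rates as an input.

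The exponents in Theorem~\ref{thm:sharp} are known for estimating the quadratic transport cost from independent samples~\cite{chizat,manole}. Those proofs use chaining and Bronshtein's entropy bound for convex functions. Chen et al.~\cite{chen} study a related dynamic matching problem with feature vectors. Our proof instead uses Minty's change of variables~\cite{minty}, a familiar tool in the study of optimal transport plans~\cite{mccann}. The rate $n^{-2/k}$ for random split is conjectured in a comment in the arXiv source file of~\cite{jecmen}.

\section{Problem Formulation} \label{sec:problem}
We use the model in which the theorem of~\cite{jecmen} is stated, where all loads equal one. Fix $n\ge2$ and $\beta\in[0,1]$ such that $\beta n$ is an integer. There is a set $\papset$ of $n$ papers, a set $\revset$ of $m=(1+\beta)n$ reviewers, and a similarity matrix $S\in[0,1]^{m\times n}$.

Every paper has one reviewing \emph{slot} in stage one. Each paper in a set $\papset_2$ of size $\beta n$ has another slot in stage two. An \emph{assignment} is a bijection from the $m$ reviewers to the $m$ slots. If it gives reviewer $r$ a slot of paper $\pi(r)$, its mean similarity is $\frac1m\sum_r S_{r\pi(r)}$.

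Let $Q^*(\papset_2)$ be the largest mean similarity of an assignment, and call an assignment attaining it \emph{oracle optimal}. For a set $\revset_2$ of $\beta n$ reviewers, let $Q(\revset_2,\papset_2)$ be the largest mean similarity of an assignment that gives the stage-two slots to $\revset_2$. The \emph{suboptimality of random split} is
\[
Q^*(\papset_2)-Q(\revset_2,\papset_2),
\]
where $\papset_2\subseteq\papset$ and $\revset_2\subseteq\revset$ are independent, uniformly random subsets of size $\beta n$. We write $\log$ for the logarithm to base $2$.

Theorem~3 of~\cite{jecmen} makes the following claim. For fixed $\beta$ and $k$ there are constants $C,\eta,n_0$ such that, if $n\ge n_0$ and $S$ has rank $k$, then with probability at least $1-1/n$ the suboptimality is at most
\begin{equation} \label{eq:original}
C(\log n)^{\eta}\cdot
\begin{cases}
n^{-1/2} & \text{if } k=1,\\
n^{-1/k+1/\log\log n} & \text{if } k\ge2.
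\end{cases}
\end{equation}

\section{Our Approach: Merging Smaller into Larger} \label{sec:approach}
We measure the distance between two papers by the most that any reviewer can lose in moving between them:
\[
d(p,q)=\max_{r\in\revset}|S_{rp}-S_{rq}|.
\]
This is the maximum norm on the column space of $S$, whose dimension is the rank. Initially each paper is a group by itself, and is the \emph{leader} of that group. We then repeat one step until a single group remains:
\begin{quote}
Find the two closest leaders. Merge the smaller of their groups into the larger, which keeps its leader.
\end{quote}
Displaced reviewers wait at the leader of their group, and are paired as soon as an oppositely displaced reviewer joins them. Table~\ref{tab:compare} shows what becomes of each part of the original proof.

\begin{table}[h]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Task & Proof in~\cite{jecmen} & Proof of Theorem~\ref{thm:main}\\
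\midrule
Using the rank & Bounded factorization from~\cite{rothvoss} & Volume bound on the columns of $S$\\
Grouping papers & Nested grids of tuned sizes & Closest-pair merging\\
Measuring imbalance & Three counts for each cell & One signed count for each merge\\
Summing the loss & Nonlinear recurrence, three cases & Cauchy--Schwarz\\
\bottomrule
\end{tabular}
\caption{The steps of the two proofs.} \label{tab:compare}
\end{table}

\section{Low-Rank Similarity Matrices} \label{sec:lowrank}
We now state the two bounds that the merging procedure yields, and then compare them with the bounds of~\cite{jecmen}.

\subsection{Theoretical Bounds}
Our main result bounds the suboptimality by a single expression, valid for all $n$ and $\beta$ allowed in Section~\ref{sec:problem}.

\begin{theorem} \label{thm:main}
Let $k\ge2$, and suppose that $S$ has rank at most $k$. With probability at least $1-1/n$, the suboptimality of random split is at most
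\[
18(\log n)^{3/2}\,n^{-1/k}.
\]
\end{theorem}
\begin{proof}[Proof sketch]
When $j$ groups remain, a volume comparison puts two leaders within distance $3j^{-1/k}$. The smaller group $G_j$ holds only about $\sqrt{|G_j|}$ unpaired reviewers, and only these reviewers move. Each merge at least doubles the group of every paper in $G_j$, so $\sum_j|G_j|\le n\log n$. The total loss is about $\sum_j j^{-1/k}\sqrt{|G_j|}$, which we bound by Cauchy--Schwarz.
\end{proof}
Appendix~\ref{apdx:main} contains the complete proof.

Theorem~\ref{thm:main} implies~\eqref{eq:original} in every case, with $C=18$, $\eta=3/2$, and $n_0=2$. For a matrix of rank one, apply it with $k=2$.

This proof uses only the resemblance between papers. The next theorem improves the exponent by using the resemblance between reviewers as well.

\begin{theorem} \label{thm:sharp}
There is an absolute constant $C$ with the following property. Let $k\ge4$, and suppose that $S$ has rank at most $k$. With probability at least $1-1/n$, the suboptimality of random split is at most
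\[
Ck(\log n)^{5/2}\,n^{-2/k}.
\]
\end{theorem}
\begin{proof}[Proof sketch]
Write $S_{rp}=\langle u_r,v_p\rangle$, and represent each pair $(r,p)$ used by an optimal fractional assignment by the point $u_r+v_p\in\mathbb{R}^k$. Exchanging partners between two such pairs loses $\langle u_r-u_{r'},v_p-v_{p'}\rangle$, which is at most a quarter of the \emph{squared} distance between their points. Merging these points therefore replaces $j^{-1/k}$ by $j^{-2/k}$ in the previous argument.
\end{proof}
Appendix~\ref{apdx:sharp} contains the complete proof.

\subsection{Interpretation of Results}
Since the constants in Theorem~\ref{thm:main} are absolute, the rank may grow with the conference: the bound tends to zero whenever $k=o(\log n/\log\log n)$. For similarities computed by counting shared subject areas, this allows the list of areas to grow slowly with the number of submissions.

For $\beta=1$ and fixed $k$, Theorem~4 of~\cite{jecmen} gives rank-$k$ instances with expected suboptimality $\Omega(n^{-1/2})$, and others with expected suboptimality $\Omega(n^{-2/k})$. The suboptimality never exceeds $1$, so our bounds hold in expectation after adding $1/n$. Applying Theorem~\ref{thm:sharp} with $\max\{k,4\}$ in place of $k$, we conclude that the worst-case expected suboptimality for $\beta=1$ is $n^{-\min\{1/2,\,2/k\}}$ up to logarithmic factors. In particular, ranks one through four share the same exponent.

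\section{Conclusion} \label{sec:conc}
The near-optimality of random split for low-rank similarities follows from three elementary facts. Among many points in few dimensions, two are close. A random split of a group of size $g$ is balanced to within about $\sqrt g$. A group can double in size only $\log n$ times. After a change of coordinates, the same facts give the optimal exponent.

Our results have some limitations. Like the original theorem, they assume unit loads and a uniformly random set of second-stage papers. The constants are too large to give a numerical guarantee for conferences of today's size, so the practical case for random split still rests on the other results and experiments in~\cite{jecmen}. We have also not determined the optimal logarithmic factors.

\appendix
\bigskip
\noindent{\LARGE\bf Appendices}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}} \label{apdx:main}
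We use Hoeffding's inequality for sampling without replacement~\cite{hoeffding} in the following form. In a finite set, let $G$ be a fixed subset with at most $s$ elements, and let $U$ be a uniformly random subset of a prescribed size. Then for every $\lambda>0$,
\begin{equation} \label{eq:hoeffding}
\Pr\Bigl[\,\bigl||U\cap G|-\mathbb{E}|U\cap G|\bigr|>\sqrt{s\lambda}\,\Bigr]\le 2e^{-2\lambda}.
\end{equation}

We first analyze the merging procedure. When red and blue tokens are placed on a set of points, let $D(G)$ denote the number of red tokens placed on a subset $G$ minus the number of blue ones.

\begin{lemma} \label{lem:merge}
Consider $N\ge2$ labeled points, at pairwise distances at most $1$, in a normed space of dimension at most $k$. There are sets of points $G_2,\dots,G_N$ with $\sum_j|G_j|\le N\log N$ and the following property. For every placement of equally many red and blue tokens on the points, the red tokens can be paired with the blue tokens at total distance at most $3\sum_{j=2}^N j^{-1/k}|D(G_j)|$.
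\end{lemma}
\begin{proof}
Begin with each point as the leader of its own group. For $j=N,\dots,2$, take the two closest of the $j$ leaders, and let $\delta_j$ be their distance. Let $G_j$ be the smaller of their two groups and merge it into the other, which keeps its leader. Break ties by a fixed rule.

Whenever a point lies in $G_j$, its group at least doubles in size. So each point lies in at most $\log N$ of these sets, and $\sum_j|G_j|\le N\log N$. The open balls of radius $\delta_j/2$ around the $j$ leaders are disjoint and lie in one ball of radius $3/2$. Comparing volumes gives $j(\delta_j/3)^k\le1$, that is, $\delta_j\le3j^{-1/k}$.

Now place the tokens and replay the merges, keeping the tokens of each group at its leader. Whenever a group holds a red and a blue token, pair them and remove them. Exactly $|D(G_j)|$ tokens then remain in $G_j$ when it is merged, and each moves a distance $\delta_j$. After the last merge all tokens are paired. By the triangle inequality, the distances between the starting points of paired tokens sum to at most the total movement $\sum_j\delta_j|D(G_j)|$.
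\end{proof}

Apply the lemma to the $n$ papers, viewed as columns of $S$ under the maximum norm. The sets $G_j\subseteq\papset$ depend only on $S$.

\paragraph{Trades:} For each $\papset_2$, fix an oracle optimal assignment. Let $\pi(r)$ be the paper it gives to reviewer $r$, and let $T$ be the set of reviewers it uses in stage two. Put a red token on $\pi(r)$ for each $r\in\revset_2\setminus T$, and a blue token on $\pi(r)$ for each $r\in T\setminus\revset_2$. The colors are equally numerous because $|\revset_2|=|T|$. Pair the tokens by Lemma~\ref{lem:merge}, and let the two reviewers in each pair trade slots. The stage-two slots now belong to $\revset_2$, and each trading reviewer loses at most the distance between the two papers. Hence
\begin{equation} \label{eq:trades}
m\bigl(Q^*(\papset_2)-Q(\revset_2,\papset_2)\bigr)\le6\sum_{j=2}^n j^{-1/k}|D(G_j)|.
\end{equation}

\paragraph{Imbalance:} Fix $G\subseteq\papset$ and let $H=\pi^{-1}(G)$. Counting slots gives $|T\cap H|=|\papset_2\cap G|$ and $|H|=|G|+|\papset_2\cap G|\le2|G|$. Therefore
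\[
D(G)=|\revset_2\cap H|-|\papset_2\cap G|
=\Bigl(|\revset_2\cap H|-\frac{\beta}{1+\beta}|H|\Bigr)-\frac{1}{1+\beta}\Bigl(|\papset_2\cap G|-\beta|G|\Bigr).
\]
Apply~\eqref{eq:hoeffding} with $\lambda=\ln(2n)$ to each bracket. For the first bracket we condition on $\papset_2$, which fixes $H$ and leaves $\revset_2$ uniform. With probability at least $1-1/n^2$,
\[
|D(G)|\le(\sqrt2+1)\sqrt{|G|\ln(2n)}\le3\sqrt{|G|\log n}.
\]
By a union bound, this holds for all of $G_2,\dots,G_n$ with probability at least $1-1/n$.

\paragraph{Total:} Since $k\ge2$, we have $j^{-2/k}\le n^{1-2/k}/j$ for $j\le n$, so $\sum_{j=2}^n j^{-2/k}\le n^{1-2/k}\log n$. On the event above, Cauchy--Schwarz bounds the right side of~\eqref{eq:trades} by
\[
18\sqrt{\log n}\,\Bigl(\sum_{j=2}^n|G_j|\Bigr)^{1/2}\Bigl(\sum_{j=2}^n j^{-2/k}\Bigr)^{1/2}\le18(\log n)^{3/2}\,n^{1-1/k}.
\]
Dividing by $m\ge n$ proves the theorem. \qed

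\subsection{Proof of Theorem~\ref{thm:sharp}} \label{apdx:sharp}
In the proof of Lemma~\ref{lem:merge}, a token moves at step $j$ only if it started in $G_j$. The two tokens of a pair therefore make at most $2\log N$ moves between them. Applying Cauchy--Schwarz to these moves shows that the same pairing has total \emph{squared} distance at most
\begin{equation} \label{eq:squared}
2\log N\sum_{j=2}^N\delta_j^2\,|D(G_j)|\le18\log N\sum_{j=2}^N j^{-2/k}|D(G_j)|.
\end{equation}
After clearing denominators, this also holds for rational red and blue masses of equal total, with each squared distance weighted by the mass paired.

\paragraph{Costs:} Consider the linear program that maximizes $\sum_{r,p}x_{rp}S_{rp}$ over nonnegative matrices $x$ with row sums $1$ and column sums $1+\beta$. Fix an optimal vertex $x$. It is rational, and its support $E$ has size $N$ with $2\le N\le m+n\le3n$. By linear programming duality, there are numbers $a_r$ and $b_p$ such that the \emph{cost} $c_{rp}=a_r+b_p-S_{rp}$ is nonnegative everywhere and zero on $E$.

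Given $\papset_2$, the total similarity of any assignment equals $\sum_r a_r+\sum_{p\in\papset}b_p+\sum_{p\in\papset_2}b_p$ minus its total cost. The oracle's cost is nonnegative. So $m$ times the suboptimality is at most the cost of any assignment that gives the stage-two slots to $\revset_2$.

\paragraph{Coordinates:} We may assume $S\ne0$. As in Auerbach's lemma, choose columns of $S$ that form a basis of the column space and span the largest volume among all such choices. Every column has coefficients in $[-1,1]$ in this basis, since otherwise exchanging it for a basis column would increase the volume. Padding with zeros if needed, we get $S_{rp}=\langle u_r,v_p\rangle$ with $u_r\in[0,1]^k$ and $v_p\in[-1,1]^k$.

Represent $(r,p)\in E$ by the point $z_{rp}=(u_r+v_p)/3$. These points have pairwise distances at most $1$ in the maximum norm. Let $G_j\subseteq E$ be the sets that Lemma~\ref{lem:merge} gives for them; these sets are not random. For $(r,p),(r',p')\in E$, the inequality $\langle y,y'\rangle\le\frac14\|y+y'\|_2^2$ gives
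\begin{equation} \label{eq:minty}
c_{rp'}\le c_{rp'}+c_{r'p}-c_{rp}-c_{r'p'}=\langle u_r-u_{r'},\,v_p-v_{p'}\rangle\le\frac{9k}{4}\,\|z_{rp}-z_{r'p'}\|_\infty^2.
\end{equation}

\paragraph{One Stage:} Let $(\revset',\papset')$ be either $(\revset\setminus\revset_2,\papset)$ or $(\revset_2,\papset_2)$. In both cases, $\revset'$ and $\papset'$ are uniformly random subsets of a common size $\ell$. On each $(r,p)\in E$, put red mass $x_{rp}$ if $r\in\revset'$, and blue mass $x_{rp}/(1+\beta)$ if $p\in\papset'$. Each reviewer in $\revset'$ thus contributes one unit of red mass, and each paper in $\papset'$ one unit of blue mass.

Pair the masses as in~\eqref{eq:squared}. When red mass from $(r,p)$ is paired with blue mass from $(r',p')$, assign that fraction of reviewer $r$ to paper $p'$. This defines a doubly stochastic matrix on $\revset'\times\papset'$. By the Birkhoff--von Neumann theorem it is a convex combination of bijections from $\revset'$ to $\papset'$. By~\eqref{eq:squared} and~\eqref{eq:minty}, one of these bijections has cost at most
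\begin{equation} \label{eq:stage}
\frac{81k}{2}\log N\sum_{j=2}^N j^{-2/k}|D(G_j)|.
\end{equation}

\paragraph{Imbalance:} The red and blue masses on a fixed set $G\subseteq E$ both have expectation $\frac{\ell}{m}\sum_{(r,p)\in G}x_{rp}$. Put $w_r=\sum_{p:(r,p)\in G}x_{rp}\in[0,1]$. The red mass on $G$ is
\[
\sum_{r\in\revset'}w_r=\int_0^1\bigl|\revset'\cap\{r:w_r>t\}\bigr|\,dt.
\]
There are at most $|G|$ distinct nonempty sets $\{r:w_r>t\}$ in this integral, and each has at most $|G|$ elements. If all their counts are within $\sqrt{|G|\lambda}$ of their expectations, then so is the red mass. The same holds for the blue mass, using the weights $\sum_{r:(r,p)\in G}x_{rp}/(1+\beta)\in[0,1]$ on papers.

Over both colors, both stages, and all the sets $G_j$, there are at most $4N^2\le36n^2$ counts. Take $\lambda=2\ln(3n)$ in~\eqref{eq:hoeffding}. Except with probability at most $72n^2(3n)^{-4}\le1/n$, we have $|D(G_j)|\le2\sqrt{|G_j|\lambda}$ for every $j$ in both stages.

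\paragraph{Total:} Since $k\ge4$, we have $\sum_{j=2}^N j^{-4/k}\le N^{1-4/k}\log N$. Adding~\eqref{eq:stage} over the two stages and applying Cauchy--Schwarz, the total cost is at most
\[
162\,k\sqrt{\lambda}\,\log N\,\Bigl(\sum_{j=2}^N|G_j|\Bigr)^{1/2}\Bigl(\sum_{j=2}^N j^{-4/k}\Bigr)^{1/2}
\le162\,k\sqrt{\lambda}\,(\log N)^2N^{1-2/k}.
\]
Using $N\le3n$ and dividing by $m\ge n$ proves the theorem. \qed

\end{document}
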